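# Optimal Threshold Learning Rates for Kernel Ordinal Regression via Doubly Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract—** Kernel ordinal regression (OR) learns a regularized predecision function together with several unregularized thresholds. The doubly stochastic solver DSGOR gives the thresholds their own learning rate. We ask which rate is best, and determine the answer up to constants for the hinge loss. Among nonincreasing sequences fixed independently of the horizon, the best threshold rate is $t^{-2/3}$. After $T$ iterations, the worst-case squared error of the predecision function is then $\Theta(T^{-2/3})$, compared with the standard guarantee $O(T^{-1/2})$. Among all predetermined schedules, the optimal error is $\Theta(\log T\log\log T/T)$. Exponential decay with warm restarts attains it without knowing $T$. Hence, restarts beat every such decreasing sequence by a polynomial factor, even when iterates may be averaged. The upper bounds need no curvature in the thresholds. They cover all convex Lipschitz losses with exact kernels, and the smooth ones with random features. The lower bounds already hold for a one-dimensional support vector machine (SVM) with an intercept.

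**Index Terms—** Doubly stochastic gradients, learning rates, lower bounds, ordinal regression, warm restarts.

## I. INTRODUCTION

Threshold models for OR map an input $x$ to a score $f(x)$ and read its rank from the signs of $f(x)+b_1,\dots,f(x)+b_r$. In support vector OR [3], the predecision function $f$ is penalized in a reproducing kernel Hilbert space (RKHS), while the thresholds $b_j$ are free. The case $r=1$ is the classical SVM with an intercept.

Without thresholds, the doubly stochastic gradient (DSG) method [2] estimates the optimal function with squared error $O(1/T)$. Gu et al. [1] extended DSG to OR and raised the issue of whether $f$ and $b$ should share a learning rate. Their analysis uses rates of order $1/t$ for $f$ and $t^{-3/2}$ for $b$, and states an $O(1/T)$ bound under a strong convexity assumption. However, summable rates let the thresholds travel only a bounded distance (see Remark 3). This suggests the following question.

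*What is the smallest error of the predecision function that a choice of the two learning rates can guarantee, and which choice attains it?*

There are two difficulties.

1) *Flat Directions:* The objective can be nearly flat in a threshold over a long interval. Small steps fail to cross the interval, and $f$ is then fitted to the wrong thresholds.
2) *Threshold Noise:* Large steps keep the thresholds fluctuating. This activates samples that have no influence at the optimum. The resulting error in $f$ is a bias, so averaging does not remove it.

Our contributions are as follows and are summarized in Table I.

1) We prove that wrong thresholds perturb $f$ only in proportion to the *slope* of the risk at those thresholds, however far they are from the optimum.
2) We derive from this the rate $T^{-2/3}$ for a decreasing schedule and the rate $\log T\log\log T/T$ for warm restarts.
3) We prove a single lower bound that matches both results, including the iterated logarithm.

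**TABLE I.** Worst-case squared error of the predecision function for the hinge loss

| Threshold learning rate | Error after $T$ iterations |
|---|---|
| Standard analysis [4], [5] | $O(T^{-1/2})$ |
| Summable, e.g., $t^{-3/2}$ | $\Omega(1)$ |
| $1/t$ | $\Omega(1/\log^2T)$ |
| $t^{-a}$, $0<a<1$ | $\Theta(T^{-\min\{a,\,2-2a\}})$ |
| Best horizon-free nonincreasing sequence | $\Theta(T^{-2/3})$ |
| Best predetermined schedule | $\Theta(\log T\log\log T/T)$ |

## II. RELATED WORKS

The closest earlier results concern free intercepts and the design of learning rates.

### A. Stochastic Solvers With Free Intercepts

Pegasos [4] has a nearly $1/T$ rate without an intercept. Its authors note that a free intercept destroys strong convexity and leaves the rate $T^{-1/2}$. As one remedy, they suggest an outer binary search over the single intercept. Lee and Wright [5] combine a free intercept with random features [6] and obtain an $O(T^{-1/2})$ objective gap. Such a gap implies a squared error of the same order for the regularized part, and this is the best earlier distribution-free guarantee we know for the plain recursion. The stochastic batch perceptron [7] handles an intercept by working on the whole data set in every iteration.

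### B. Learning Rate Schedules

Exponential decay [8] and warm restarts [9] are established schedules. Geometric decay is known to help on sharp functions [10], and to improve the last iterate for least squares by roughly a condition number [11]. For the last iterate in convex optimization, ignorance of the horizon costs logarithmic factors [12], [13], which averaging removes. Our separation is polynomial in $T$ and persists under averaging.

Recursive regularization [14], [15] finds nearly stationary points by repeatedly modifying the objective. Foster et al. [16] bound the statistical cost of gradient norm $\epsilon$ between $\epsilon^{-2}\log(1/\epsilon)$ and $\epsilon^{-2}\log^3(1/\epsilon)$. Their lower bound comes from noisy binary search and is the closest analogue of ours. We keep the recursion unchanged and obtain matching bounds for it.

Our proofs borrow the auxiliary sequence of [2], the Moreau envelope potential of [17], the weighted telescoping of [18], and drift arguments in the style of [19], [20].

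## III. PRELIMINARIES

### A. Random Feature Approximation

Let $k$ be a measurable kernel with a separable RKHS $\mathcal H$. Iteration $t$ uses a function $k_t$ with $\mathbb E k_t(x,x')=k(x,x')$, drawn independently of the data and of the past. Random features give $k_t(x,x')=\phi_{\omega_t}(x)\phi_{\omega_t}(x')$. The exact kernel is the case $k_t=k$.

### B. Reduction Framework

For a rank $y\in\{1,\dots,r+1\}$, put $y^j=1$ if $y>j$ and $y^j=-1$ otherwise. The all-threshold objective is

$$R(f,b)=\frac1r\sum_{j=1}^r\mathbb E\,l(f(x)+b_j,y^j)+\frac\nu2\|f\|_{\mathcal H}^2,\qquad \nu>0.$$

The hinge loss is $l(u,y)=(1-yu)_+$. Let $(f^*,b^*)$ be a minimizer of $R$; the component $f^*$ is unique. Define

$$\mathcal L_j(u)=\mathbb E\,l(f^*(x)+u,y^j),$$

which is minimized at $b_j^*$. On $\mathbb R^r$, we always use the inner product $\langle b,b'\rangle=\frac1r\sum_jb_jb'_j$ and its norm.

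## IV. DOUBLY STOCHASTIC GRADIENT DESCENT WITH GENERAL SCHEDULES

### A. DSGOR Algorithm

A *schedule* consists of deterministic numbers $\gamma_t\in[0,1/\nu]$ and $\eta_t\in[0,1]$. The factor $1/r$ in the threshold update of [1] is absorbed into $\eta_t$.

> **Algorithm 1: DSGOR with a general schedule**
>
> Set $f_1=0$ and $b_1=0$. For $t=1,\dots,T$:
> 1. Draw an independent sample $(x_t,y_t)$, and draw $k_t$.
> 2. Compute $v_{t,j}=l'(f_t(x_t)+b_{t,j},y_t^j)$ and $\bar v_t=\frac1r\sum_jv_{t,j}$.
> 3. Set $f_{t+1}=(1-\nu\gamma_t)f_t-\gamma_t\bar v_tk_t(x_t,\cdot)$.
> 4. Set $b_{t+1}=b_t-\eta_tv_t$.
>
> Output a convex combination $\hat f_T$ of $f_1,\dots,f_{T+1}$ with deterministic weights.

We measure the error pointwise, as in [1], [2], and apply this criterion to the predecision function:

$$\operatorname{err}_T=\sup_x\mathbb E\,|\hat f_T(x)-f^*(x)|^2.$$

### B. Two Schedules

1) *Power Decay:* For $0<a<1$, take $\gamma_t=2/(\nu(t+1))$ and $\eta_t=t^{-a}$. Output $f_{T+1}$.

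2) *Warm Restarts:* Divide time into cycles of lengths $n=4,8,16,\dots$. At step $i$ of a cycle of length $n$, take
$$\eta=\nu\gamma=\left(\frac{\log n}{n}\right)^{i/n}.$$
The iterates are never reset. Output the iterate at the end of the last completed cycle.

## V. THEORETICAL GUARANTEES

We first give upper bounds and then show that they are optimal. The proofs of the lemmas and theorems are in the appendices.

### A. Upper Bounds

**Assumption 1:** The loss is convex and $M$-Lipschitz in its first argument, and $l'$ is a fixed selection of subgradients.

**Assumption 2:** $k(x,x)\le\kappa$ and $|k_t(x,x')|\le\phi$.

**Assumption 3:** $R$ has a minimizer with $\|b^*\|\le B$.

**Assumption 4:** Either $l'$ is $L$-Lipschitz, or $k_t=k$. In the second case we set $L=0$.

For the hinge loss, Assumption 3 holds for every distribution with $B=1+\sqrt{2\kappa/\nu}$. Indeed, $R(0,0)=1$, and clipping the thresholds to $\pm(1+\|f\|_\infty)$ never increases the loss. Unless stated otherwise, $C$ denotes a constant depending only on $M,\kappa,\phi,B,L,\nu$.

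Following [2], define a sequence in $\mathcal H$ by

$$h_1=0,\qquad h_{t+1}=h_t-\gamma_tg_t,\qquad g_t=\bar v_tk(x_t,\cdot)+\nu h_t.$$

Induction gives $\|h_t\|_{\mathcal H}\le M\sqrt\kappa/\nu$, so $\|g_t\|_{\mathcal H}\le2M\sqrt\kappa$. Write

$$e_t=\|h_t-f^*\|_{\mathcal H},\qquad \Delta_t=\mathbb E_x|f_t(x)-h_t(x)|^2,$$

and let $\mathbb E_t$ denote expectation given the history before iteration $t$. The error decomposes as

$$|f_t(x)-f^*(x)|^2\le2|f_t(x)-h_t(x)|^2+2\kappa e_t^2.\tag{1}$$

Lemma 1 adapts the random feature estimate of [2] to our schedules. Lemma 2 is the main tool for the second term.

**Lemma 1:** For both schedules in Section IV-B, every $x$, and $u\in\{t,t+1\}$,
$$\mathbb E\exp\left(\frac{|f_u(x)-h_u(x)|^2}{C_0\gamma_t}\right)\le2,\qquad C_0=\frac{48M^2\phi^2}{\nu}.$$
Consequently, $\mathbb E\exp(\Delta_t/(C_0\gamma_t))\le2$ and $\mathbb E\Delta_t\le C_0\gamma_t$.

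**Lemma 2:** Let $\tilde b,q\in\mathbb R^r$ be determined by the history before iteration $t$, with $q_j\in\partial\mathcal L_j(\tilde b_j)$ for all $j$. Then
$$\mathbb E_t\big[\langle g_t,h_t-f^*\rangle_{\mathcal H}+\langle v_t,b_t-\tilde b\rangle\big]\ge\nu e_t^2-\sqrt\kappa\,\|q\|e_t+\langle q,b_t-\tilde b\rangle-\frac L4\Delta_t.$$

**Remark 1:** The distance from $\tilde b$ to $b^*$ does not appear. Any thresholds with small slopes can therefore serve as the target of the analysis.

**Theorem 1 (Power Decay):** Under Assumptions 1–4, power decay satisfies
$$\operatorname{err}_T\le C\big(T^{-a}+T^{-(2-2a)}\big).$$
In particular, $a=2/3$ gives $\operatorname{err}_T\le CT^{-2/3}$, uniformly in $r$.

**Theorem 2 (Warm Restarts):** Under Assumptions 1–4, warm restarts satisfy, for all $T\ge16$,
$$\operatorname{err}_T\le C\,\frac{\log T\log\log T}{T},$$
where $C$ may also depend on $r$. The same bound holds for a single cycle of length $T$.

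With the exact kernel, both proofs bound $\mathbb E\|\hat f_T-f^*\|_{\mathcal H}^2$ as well.

### B. Lower Bounds

Take the hinge loss and $k(x,x')=xx'$ on $\{0,1\}$. This kernel has the exact feature $\phi_\omega(x)=x$, and its functions are $f(x)=wx$. For a given schedule and output rule, let $\mathcal E_T$ be the supremum of $\operatorname{err}_T$ over all data distributions. Theorems 1 and 2 apply to $\mathcal E_T$.

We use only the two extreme ranks and denote them by $y=\pm1$. All thresholds then follow the same path, so $b_t$ can be treated as a scalar. For $0<m<1$, define $P_m$ by

$$P_m(0,+1)=P_m(0,-1)=\frac{1-m}2,\qquad P_m(1,+1)=m.$$

Its objective is

$$\frac{1-m}{2}\big[(1-b)_++(1+b)_+\big]+m(1-w-b)_++\frac\nu2w^2,$$

whose unique minimizer is $(w^*,b^*)=(0,1)$. The rare sample pushes $w_t$ away from $w^*$ whenever $w_t+b_t<1$. The next lemma shows that the threshold often falls short of $1$.

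**Lemma 3:** For every $d\ge1$, there are $m_0,c_0>0$ with the following property. Let $0<m\le m_0$, and suppose that at least one of the following holds:

- (a) $m^2\le c_0\min_{t\le T}\eta_t$;
- (b) $m\sum_{t\le T}\eta_t\le c_0$;
- (c) $m^2T\le c_0\log(1/m)\log\log(1/m)$.

Then, under $P_m$, we have $\mathbb P(b_t<1-dm)\ge10^{-3}$ for every $t\le T$.

**Theorem 3 (Lower Bound):** There are $c,T_0>0$, depending only on $\nu$, such that for every $r$, schedule, output rule, and $T\ge T_0$,
$$\mathcal E_T\ge c\max\left\{\min_{t\le T}\eta_t,\ \Big(1+\sum_{t\le T}\eta_t\Big)^{-2},\ \frac{\log T\log\log T}{T}\right\}.$$

**Corollary 1:** The following statements hold.

1) The bound of Theorem 1 has the correct order for every $a\in(0,1)$.
2) If $(\eta_t)_{t\ge1}$ is any fixed nonincreasing sequence, then $\limsup_TT^{2/3}\mathcal E_T\ge c/16$. This is true even if $(\gamma_t)$ and the output rule depend on $T$.
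3) The infimum of $\mathcal E_T$ over all schedules and output rules is $\Theta(\log T\log\log T/T)$.

*Proof:* Statements 1 and 3 follow by comparing Theorem 3 with Theorems 1 and 2. For statement 2, use the first term of Theorem 3 if $\eta_T\ge T^{-2/3}$ infinitely often. Otherwise, $1+\sum_{t\le T}\eta_t\le4T^{1/3}$ for all large $T$, and the second term applies. ∎

**Remark 2:** The decision functions $f^*+b_j^*$ admit no distribution-free rate, which is why we study $f^*$. Reversing the label of the rare sample changes $P_m$ by only $m$ in total variation, but moves $b^*$ from $1$ to $-1$. No estimator can distinguish the two distributions when $m\ll1/T$.

**Remark 3:** For any $M$-Lipschitz loss, $|b_{t,j}|\le M\sum_i\eta_i$. With rates of order $t^{-3/2}$, the thresholds thus cannot reach an optimum outside a fixed interval. Such optima occur, for example, for the logistic loss with sufficiently unbalanced ranks. Moreover, $R$ is Lipschitz in $b$ and cannot be globally strongly convex in it. The $O(1/T)$ statement of [1, Th. 2] therefore does not provide a general guarantee for free thresholds.

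## VI. CONCLUSION

For the hinge loss, the best horizon-free decreasing threshold rate is $t^{-2/3}$, with error $T^{-2/3}$. Warm restarts reduce the error to $\log T\log\log T/T$, and no predetermined schedule improves this order. The optimal schedule uses the same rate for the function and the thresholds, up to the fixed factor $\nu$.

The lower bounds concern the pointwise error of Algorithm 1 for the hinge loss. They do not exclude faster rates for data-dependent schedules or for a particular smooth loss. The upper bounds do not cover nonsmooth losses combined with inexact random features.

## APPENDIX A: PROOF OF LEMMA 1

Both schedules satisfy $1/\gamma_t-1/\gamma_{t-1}\le\nu$. For power decay, the difference is $\nu/2$. In a cycle of length $n$, the rates are $\eta_i=e^{-\lambda i}$, where

$$\lambda=\frac1n\log\frac n{\log n},\qquad \lambda\le\eta_n=\frac{\log n}n\le2\lambda.\tag{2}$$

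Hence, $1/\eta_i-1/\eta_{i-1}\le\lambda/\eta_i\le1$ within a cycle. At a restart, the difference is at most $e^\lambda-1\le1$.

It follows that $(1-\nu\gamma_t)\gamma_{t-1}\le\gamma_t$ and $\gamma_{t-1}\le2\gamma_t$. Next, write

$$f_t(x)-h_t(x)=-\sum_{i<t}a_{i,t}\bar v_i\,[k_i(x_i,x)-k(x_i,x)],\qquad a_{i,t}=\gamma_i\prod_{i<u<t}(1-\nu\gamma_u).$$

The summands are martingale differences bounded by $2M\phi a_{i,t}$. The numbers $V_t=\sum_{i<t}a_{i,t}^2$ satisfy $V_{t+1}=(1-\nu\gamma_t)^2V_t+\gamma_t^2$. Induction gives $V_{t+1}\le\gamma_t/\nu$, and so $V_t\le2\gamma_t/\nu$.

For $u\in\{t,t+1\}$, Azuma's inequality now yields
$$\mathbb P\big(|f_u(x)-h_u(x)|^2>C_0\gamma_tz\big)\le2e^{-3z}.$$
Integration proves the first claim. The others follow from Jensen's inequality. ∎

## APPENDIX B: PROOF OF LEMMA 2

The subgradients of a convex Lipschitz integral functional on $L^2$ are the measurable selections of its pointwise subgradients [21]. By the chain rule, optimality of $(f^*,b^*)$ thus provides $\alpha_j(x,y)\in\partial l(f^*(x)+b_j^*,y^j)$ such that

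$$\mathbb E\alpha_j=0,\qquad \nu f^*=-\frac1r\sum_j\mathbb E[\alpha_jk(x,\cdot)].\tag{3}$$

We choose $\beta_j(x,y)\in\partial l(f^*(x)+\tilde b_j,y^j)$ with $\mathbb E\beta_j=q_j$ so that $\beta_j-\alpha_j$ has constant sign. If $\tilde b_j\ne b_j^*$, take the convex combination of the two one-sided derivatives that has mean $q_j$. The sign is then constant by monotonicity of $\partial l$. If $\tilde b_j=b_j^*$, take a convex combination of $\alpha_j$ with the right derivative when $q_j\ge0$, and with the left derivative otherwise. In every case,

$$\mathbb E|\beta_j-\alpha_j|=|q_j|.\tag{4}$$

Put $u_j=h_t(x)+b_{t,j}$, $\tilde u_j=f^*(x)+\tilde b_j$, $\zeta=f_t(x)-h_t(x)$, and $\psi_j=l'(u_j+\zeta,y^j)-\beta_j$. We claim that
$$\psi_j(u_j-\tilde u_j)\ge-L\zeta^2/4.$$
For the exact kernel, $\zeta=0$ and this is monotonicity. Otherwise, $l'$ is monotone and $L$-Lipschitz, so the left side is at least $\psi_j^2/L-\psi_j\zeta\ge-L\zeta^2/4$.

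The expectation in the lemma equals

$$\frac1r\sum_j\mathbb E_{x,y}\big[l'(u_j+\zeta,y^j)(u_j-\tilde u_j)\big]+\nu\langle h_t,h_t-f^*\rangle_{\mathcal H}.$$

By the claim and (3), this is at least

$$\nu e_t^2+\frac1r\sum_j\mathbb E_{x,y}\big[(\beta_j-\alpha_j)(h_t-f^*)(x)\big]+\langle q,b_t-\tilde b\rangle-\frac L4\Delta_t.$$

Finally, use $|(h_t-f^*)(x)|\le\sqrt\kappa e_t$, (4), and $\frac1r\sum_j|q_j|\le\|q\|$. ∎

## APPENDIX C: PROOF OF THEOREM 1

Let $\Lambda:\mathbb R^r\to\mathbb R$ have a $1$-Lipschitz gradient with $\nabla\Lambda(b_t)=b_t-\tilde b$, and let $q$ be as in Lemma 2. Expand both updates and apply Lemmas 1 and 2. Since $\gamma_t\le C\eta_t$ for both schedules, we obtain

$$\mathbb E\left[\frac{e_{t+1}^2-e_t^2}{2\gamma_t}+\frac{\Lambda(b_{t+1})-\Lambda(b_t)}{\eta_t}\right]\le\mathbb E\big[-\nu e_t^2+\sqrt\kappa\|q\|e_t-\langle q,b_t-\tilde b\rangle\big]+C\eta_t.\tag{5}$$

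First, take $\Lambda(b)=\frac12\|b-b^*\|^2$, $\tilde b=b^*$, and $q=0$. This gives

$$\mathbb E\Big[\frac{\eta_t}{\gamma_t}e_{t+1}^2+\|b_{t+1}-b^*\|^2\Big]\le\mathbb E\Big[\eta_t\Big(\frac1{\gamma_t}-2\nu\Big)e_t^2+\|b_t-b^*\|^2\Big]+C\eta_t^2.\tag{6}$$

For power decay, the coefficient of $e_t^2$ is negative at $t=1$ and at most $\eta_{t-1}/\gamma_{t-1}$ afterward. Telescoping yields

$$\mathbb E\|b_t-b^*\|^2\le B^2+C\sum_{i<t}i^{-2a}\le C\max\{1,t^{2-3a}\}.\tag{7}$$

Second, put $\mu=\kappa/\nu$ and take the Moreau envelope

$$\Lambda(b)=\min_{u\in\mathbb R^r}\Big\{\frac12\|b-u\|^2+\frac\mu r\sum_j\big[\mathcal L_j(u_j)-\mathcal L_j(b_j^*)\big]\Big\}.$$

It is convex and nonnegative, vanishes at $b^*$, and has a $1$-Lipschitz gradient. If $\tilde b$ attains the minimum for $b=b_t$, then $\nabla\Lambda(b_t)=b_t-\tilde b=\mu q$ with $q_j\in\partial\mathcal L_j(\tilde b_j)$. Convexity gives $\Lambda(b_t)\le\mu\|q\|\,\|b_t-b^*\|$.

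The bracket on the right of (5) is now at most $-\nu e_t^2/2-\mu\|q\|^2/2$. Define

$$U_t=\mathbb E\Big[\frac\nu4t(t+1)e_{t+1}^2+t^{1+a}\Lambda(b_{t+1})\Big],\qquad U_0=0.$$

Multiply (5) by $t$, and use $t^{1+a}-(t-1)^{1+a}\le2t^a$ and (7):

$$\begin{aligned}U_t-U_{t-1}&\le\mathbb E\Big[2\mu t^a\|q\|\,\|b_t-b^*\|-\frac{\mu t}2\|q\|^2\Big]+Ct^{1-a}\\&\le2\mu t^{2a-1}\mathbb E\|b_t-b^*\|^2+Ct^{1-a}\le C(t^{2a-1}+t^{1-a}).\end{aligned}$$

Thus, $U_T\le C(T^{2a}+T^{2-a})$ and $\mathbb Ee_{T+1}^2\le C(T^{2a-2}+T^{-a})$. Lemma 1 and (1) complete the proof. ∎

## APPENDIX D: PROOF OF THEOREM 2

Constants may depend on $r$ in this proof. The last completed cycle has length $n\ge\max\{8,T/4\}$. Number its steps $1,\dots,n$, so that $\eta_t=e^{-\lambda t}$ with $\lambda\le1/4$ as in (2). Put $W_t=e^{-\lambda t}/(1-e^{-\lambda})$. Then

$$W_t-W_{t+1}=\eta_t\le\lambda W_t,\qquad W_1\ge\frac1{2\lambda},\qquad W_{n+1}\le2.$$

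Equip $\mathcal H\times\mathbb R^r$ with the squared norm $\nu\|h\|_{\mathcal H}^2+\|b\|^2$. The state $z_t=(h_t,b_t)$ moves by $-\eta_t(g_t/\nu,v_t)$, and $\|(g_t/\nu,v_t)\|\le G:=M\sqrt{1+4\kappa/\nu}$.

Let $D^*$ be the distance from $z_1$ to $(f^*,b^*)$. An earlier cycle of length $n'$ has $\sum\eta^2\le n'/\log n'$. Summing (6) over the earlier cycles, if there are any, gives

$$\mathbb E(D^*)^2\le C/\lambda.\tag{8}$$

*1) Drift Toward a Box:* Fix $\epsilon>0$ with $\epsilon^2\ge64G^2\lambda$. Define the closed intervals

$$I_j=\{u:\partial\mathcal L_j(u)\cap[-\sqrt r\epsilon,\sqrt r\epsilon]\ne\emptyset\}\ni b_j^*.$$

Let $\tilde z_t=(f^*,\tilde b)$ be the projection of $z_t$ onto $\{f^*\}\times\prod_jI_j$, and put $D_t=\|z_t-\tilde z_t\|$.

At a finite right endpoint of $I_j$, the number $\sqrt r\epsilon$ is a subgradient of $\mathcal L_j$. At a finite left endpoint, $-\sqrt r\epsilon$ is one. We can therefore choose $q$ in Lemma 2 with

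$$\|q\|\le\sqrt r\epsilon,\qquad \langle q,b_t-\tilde b\rangle=\frac\epsilon{\sqrt r}\sum_j|b_{t,j}-\tilde b_j|\ge\epsilon\|b_t-\tilde b\|.$$

With $A=(\sqrt{\kappa r}+\sqrt\nu)^2/(4\nu)$, we also have
$$\nu e_t^2-\sqrt{\kappa r}\,\epsilon e_t\ge\epsilon\sqrt\nu e_t-A\epsilon^2.$$
Let $X_t=\langle(g_t/\nu,v_t),z_t-\tilde z_t\rangle/D_t$, with $X_t=0$ if $D_t=0$. Then $|X_t|\le G$. When $D_t>0$, Lemma 2 and an expansion of $\|z_{t+1}-\tilde z_t\|$ give

$$\mathbb E_tX_t\ge\epsilon-\frac{A\epsilon^2+L\Delta_t/4}{D_t},\qquad D_{t+1}\le D_t-\eta_tX_t+\frac{\eta_t^2G^2}{2D_t}.$$

Put $\xi_t=\mathbb E_tX_t-X_t$ and $\rho_t=2A\epsilon+\epsilon W_t/8$. Whenever $D_t>\rho_t$, we have $\eta_t/D_t\le8\lambda/\epsilon$, and hence

$$D_{t+1}\le D_t-\frac{\epsilon\eta_t}2+\frac{\epsilon\eta_t}{16}+\eta_t\xi_t+\frac{2L\lambda}\epsilon\Delta_t.\tag{9}$$

*2) Noise at Each Scale:* Consider the event that, for every $s\le n$,

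$$\sum_{t=s}^n\eta_t\xi_t\le\frac{\epsilon W_s}8,\qquad \frac{2L\lambda}\epsilon\sum_{t=s}^n\Delta_t\le\frac{\epsilon W_s}{16}.\tag{10}$$

Group the indices $s$ by the value of $\lfloor\lambda s\rfloor$. There are at most $1+\log n$ groups. In a group with first index $s'$, we have $W_s\ge W_{s'}/e$ and $\sum_{t=s'}^n\eta_t^2\le\lambda W_{s'}^2$.

The first inequality of (10) can fail in this group only if $\max_{u\le n}|\sum_{t=s'}^u\eta_t\xi_t|>\epsilon W_{s'}/(16e)$. By the maximal Azuma inequality, this has probability at most $2e^{-\epsilon^2/(C\lambda)}$.

For the second inequality, the weights $\eta_t/W_{s'}$, $s'\le t\le n$, sum to at most one. Lemma 1 and convexity of the exponential give
$$\mathbb E\exp\Big(\frac{\nu}{C_0W_{s'}}\sum_{t=s'}^n\Delta_t\Big)\le2.$$
Markov's inequality then gives a failure bound of the same form. Altogether, (10) fails with probability at most $4(1+\log n)e^{-\epsilon^2/(C\lambda)}$.

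*3) End of the Cycle:* Suppose that (10) holds and that $8\lambda D^*\le\epsilon$. Let $s-1$ be the last index $t\le n$ with $D_t\le\rho_t$, and take $s=1$ if there is none. Then
$$D_s\le2A\epsilon+\epsilon W_s/4.$$
For $s=1$, this follows from $D_1\le D^*$. For $s>1$, it follows from $D_s\le\rho_{s-1}+G\eta_{s-1}$, $G\lambda\le\epsilon\sqrt\lambda/8$, and $(1+\sqrt\lambda)e^\lambda\le2$. Summing (9) from $s$ to $n$ yields

$$D_{n+1}\le2A\epsilon+\frac{\epsilon W_s}4-\frac\epsilon2(W_s-W_{n+1})+\frac{\epsilon W_s}4\le(2A+1)\epsilon.$$

Since $\sqrt\nu e_{n+1}\le D_{n+1}$, we have shown for every $\epsilon^2\ge64G^2\lambda$ that

$$\mathbb P\big(\sqrt\nu e_{n+1}>(2A+1)\epsilon\big)\le\mathbb P(8\lambda D^*>\epsilon)+4(1+\log n)e^{-\epsilon^2/(C\lambda)}.$$

Integrate with respect to $\epsilon^2$, using the trivial bound below a large multiple of $\lambda\log\log n$. By (8),
$$\mathbb Ee_{n+1}^2\le C\lambda\log\log n+C\lambda^2\mathbb E(D^*)^2\le C\lambda\log\log n.$$
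By Lemma 1, the first term of (1) has expectation at most $C\gamma_n\le C\lambda$. The theorem follows from (2). ∎

## APPENDIX E: PROOF OF LEMMA 3

Fix $t\le T$, and put $\delta=dm$ and $K=10^4$. Throughout, $m$ is sufficiently small in terms of $d$ only. The labels are independent with mean $m$. For $i\le s\le t$, define

$$\Gamma(i,s)=\sum_{i\le u<s}\eta_u,\quad S_s=\sum_{s\le u<t}\eta_uy_u,\quad \sigma_s^2=\sum_{s\le u<t}\eta_u^2,\quad G_s=\delta+m\Gamma(s,t).$$

Thus, $\mathbb ES_s=G_s-\delta$ and $\operatorname{Var}S_s\le\sigma_s^2$.

*1) Pathwise Bounds:* Under $P_m$, we always have $w_i\ge0$. A positive label raises $b_i$ by at most $\eta_i$, and leaves it unchanged if $b_i>1$. A negative label never raises $b_i$, and lowers it by exactly $\eta_i$ if $b_i>-1$. Hence, $b_i\le2$ and $b_{i+1}\le\max\{b_i+\eta_iy_i,-1\}$. Iterating this Lindley-type recursion [20] gives

$$b_t\le\max\Big\{b_s+S_s,\ -1+\max_{s\le i\le t}S_i\Big\}\qquad(s\le t).\tag{11}$$

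*2) Overshoot:* We claim that, for $\theta\ge m$,

$$\text{if }\eta_i\le\max\{\theta,\sqrt m\,\Gamma(i,s)\}\text{ for all }i<s,\text{ then }\mathbb P(b_s>1+\theta)\le m.\tag{12}$$

Suppose $b_s>1+\theta$, and let $i<s$ be the last index with $b_i\le1$. Then $y_i=1$ and
$$b_s\le1+\eta_i-\sum_{i\le u<s}\eta_u\mathbf 1[y_u=-1].$$
So $\eta_i>\theta$, and the sum is less than $\eta_i\le\sqrt m\,\Gamma$, where $\Gamma=\Gamma(i,s)$.

Now fix an index $i$ with $\eta_i>\theta$. Every rate in $[i,s)$ is at most $\min\{1,\sqrt m\,\Gamma\}$, and the sum has mean $(1-m)\Gamma/2\ge(\sqrt m+1/4)\Gamma$. By Hoeffding's inequality, it falls below $\sqrt m\,\Gamma$ with probability at most $\exp(-\frac18\max\{\Gamma,m^{-1/2}\})$.

The $j$th such index, counted backward from $s$, has $\Gamma\ge jm$. The total probability is therefore at most
$$e^{-1/(16\sqrt m)}\sum_{j\ge1}e^{-jm/16}\le m,$$
which proves (12).

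Call an index $s\le t$ *noisy* if $\min\{\sigma_s,5\}\ge KG_s$. We distinguish three cases.

*3) Some Index Is Noisy:* We first find an index $s$ with

$$0.8KG_s\le\sigma_s\le5,\qquad \mathbb P(b_s\le1+\sigma_s/4)\ge1/2.\tag{13}$$

Start with the smallest noisy $s$. If $\sigma_s\ge4$, replace it by the largest index with $\sigma_s\ge4$. Then $\sigma_s^2\le17$, $KG_s\le5$, and $b_s\le2$, so (13) holds.

If $\sigma_s<4$, suppose that some $i<s$ has $\eta_i>\max\{\sigma_s/4,\sqrt m\,\Gamma(i,s)\}$. Then
$$\min\{\sigma_i,5\}\ge\sqrt{\sigma_s^2+\eta_i^2}\ge\sigma_s+\frac{\eta_i}9\ge KG_s+K\sqrt m\,\eta_i\ge KG_i.$$
This contradicts the minimality of $s$. Hence, (12) with $\theta=\sigma_s/4$ gives (13).

Next, let $y'_u=y_u$ if $x_u=0$, and let $y'_u$ be an independent fair sign otherwise. The $y'_u$ are independent fair signs with $y'_u\le y_u$. Define $S'_i$ from them in the same way as $S_i$. We use three standard facts.

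- By symmetry, $\mathbb E(S'_s)^4\le3\sigma_s^4$, and the Paley–Zygmund inequality, $\mathbb P(S'_s\le-\sigma_s/2)\ge3/32$.
- Partial sums of independent centered variables with total variance $V$ exceed $1$ with probability at most $V/(V+1)$ [22]. Thus, $\mathbb P(\max_{i\ge s}S'_i\le1)\ge1/26$.
- Two decreasing events of independent signs are nonnegatively correlated [23]. The two events above therefore occur together with probability at least $3/832$.

By Markov's inequality, $\mathbb P(S_s-S'_s>\sigma_s/8)\le8G_s/\sigma_s\le10^{-3}$. Also, $0\le S_i-S'_i\le S_s-S'_s$ for $i\ge s$. So, with probability at least $2\cdot10^{-3}$,
$$S_s\le-3\sigma_s/8\qquad\text{and}\qquad\max_{i\ge s}S_i\le13/8.$$
This event is independent of $b_s$. By (11) and (13), with probability at least $10^{-3}$,
$$b_t\le\max\{1-\sigma_s/8,\ 5/8\}<1-\delta.$$

*4) No Index Is Noisy and $G_1\le\tau:=1/(8K)$:* Here $\sigma_1\le1/8$. By Kolmogorov's inequality, $\max_i(S_i-\mathbb ES_i)\le1/2$ with probability at least $15/16$. On this event, (11) with $s=1$ gives $b_t\le1/2+\tau<1-\delta$.

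*5) No Index Is Noisy and $G_1>\tau$:* For $s<t$, we have $\eta_s<KG_s$, and hence $G_s=G_{s+1}+m\eta_s\le2G_{s+1}$. Moreover, $\sigma_s<KG_s$ whenever $G_s\le\tau$.

Condition (b) is impossible when $\delta+c_0\le\tau$. Condition (a) is also impossible for small $c_0$. Indeed, some $s$ has $2\delta\le G_s\le4\delta\le\tau$, and thus $\Gamma(s,t)\ge d$. Under (a), this would give
$$dm^2/c_0\le\sigma_s^2<16K^2d^2m^2,$$
which fails for $c_0\le1/(16K^2d)$. Therefore, (c) holds.

Let $N$ be the largest integer with $2\cdot4^N\delta\le\tau$. For $0\le n\le N$, let $s_n$ be the largest index with $G_{s_n}\ge4^n\delta$, and put $H_n=G_{s_n}$. Then $4^n\delta\le H_n\le2\cdot4^n\delta$. The disjoint blocks $J_n=[s_n,s_{n-1})$, $1\le n\le N$, satisfy

$$m\sum_{u\in J_n}\eta_u\ge H_n/2,\qquad \sigma_{s_n}\le KH_n.\tag{14}$$

If $i<s_n$ and $\eta_i>\sqrt m\,\Gamma(i,s_n)$, then $\eta_i<KG_i\le KH_n+K\sqrt m\,\eta_i$, so $\eta_i\le2KH_n$. By (12), with probability at least $1-Nm$,

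$$b_{s_n}\le1+2KH_n\qquad\text{for all }1\le n\le N.\tag{15}$$

We now show that some block is likely to push the threshold far down. Define the independent events
$$F_n=\Big\{\sum_{u\in J_n}\eta_uy_u\le-8KH_n\Big\}.$$
Let $Q$ be the law under which the labels in $J_n$ are independent with mean $-20Km$. By (14) and Chebyshev's inequality, $Q(F_n)\ge3/4$. With $K'=2(20K+1)^2$, the likelihood ratio satisfies

$$\mathbb E\Big(\frac{dQ}{d\mathbb P}\Big)^2=\Big(1+\frac{(20K+1)^2m^2}{1-m^2}\Big)^{|J_n|}\le e^{K'm^2|J_n|}.$$

The Cauchy–Schwarz inequality gives $\mathbb P(F_n)\ge\frac12e^{-K'm^2|J_n|}$.

For small $m$, we have $N\ge\frac12\log(1/m)$ and $\log N\ge\frac12\log\log(1/m)$. Take $c_0\le1/(8K')$. Since $\sum_n|J_n|\le T$, Jensen's inequality and (c) yield

$$\sum_{n=1}^N\mathbb P(F_n)\ge\frac N2e^{-K'm^2T/N}\ge\frac{\sqrt N}2.$$

Hence, some $F_n$ occurs with probability at least $1-e^{-\sqrt N/2}$.

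Condition on the largest such $n$. This involves only labels before time $s_{n-1}$. By Chebyshev's inequality, $S_{s_{n-1}}\le(4K+1)H_n$ with conditional probability at least $15/16$. Together with (15), this gives

$$b_{s_n}+S_{s_n}\le1+(2K-8K+4K+1)H_n<1-\delta.$$

Finally, $\sigma_{s_N}\le1/8$ and $H_N\le\tau$, so Kolmogorov's inequality gives $\max_{i\ge s_N}S_i\le1$ with probability at least $15/16$. By (11),

$$\mathbb P(b_t<1-\delta)\ge\frac78-Nm-e^{-\sqrt N/2}\ge\frac12.\qquad∎$$

## APPENDIX F: PROOF OF THEOREM 3

Unrolling the recursion gives $\hat f_T(x)=\hat wx$, where

$$\hat w=-\sum_{t\le T}a_t\bar v_tx_t,\qquad a_t\ge0,\qquad \sum_ta_t\le1/\nu.$$

The weights $a_t$ depend only on the schedule and the output rule. Each iterate $w_t$ has a representation of the same form.

First, consider the uniform distribution on $(1,+1)$ and $(0,-1)$. Minimizing over $b$ leaves $\frac12(2-w)_++\frac\nu2w^2$, whose minimizer is $w_0=\min\{2,1/(2\nu)\}$. If $\sum_ta_t<w_0/2$, then $|\hat w|<w_0/2$. In that case, $\mathcal E_T\ge w_0^2/4$ and the theorem holds. We may thus assume that $\sum_ta_t\ge w_0/2$.

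Now consider $P_m$, and set $d=\max\{1,2000/\nu\}$. Since $w_t\ge0$ and $\mathbb Ew_t\le m/\nu$, Markov's inequality gives $\mathbb P(w_t>dm)\le1/2000$. Whenever Lemma 3 applies, we therefore have
$$\mathbb P(w_t+b_t<1)\ge1/2000\qquad(t\le T).$$
Every summand of $\hat w$ is nonnegative, and $x_t$ is independent of $(w_t,b_t)$. Hence,

$$\mathbb E\hat w\ge m\sum_ta_t\,\mathbb P(w_t+b_t<1)\ge\frac{w_0m}{4000}.$$

As $w^*=0$, it follows that $\mathcal E_T\ge(w_0/4000)^2m^2$.

It remains to choose $m$. For a sufficiently small $c_1>0$ depending only on $\nu$, the three choices

$$m^2=c_1\min_{t\le T}\eta_t,\qquad m^2=c_1\Big(1+\sum_{t\le T}\eta_t\Big)^{-2},\qquad m^2=c_1\frac{\log T\log\log T}T$$

satisfy $m\le m_0$ and conditions (a), (b), and (c), respectively, once $T\ge T_0$. The first choice is needed only when $\min_{t\le T}\eta_t>0$. This proves the theorem. ∎
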